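# A Short Proof of No Gain from Feedback in the Neyman-Pearson Daisy Chain

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider decentralized binary detection in a daisy chain, where half of the sensors hear the messages of the other half before forming their own. Kreidl, Tsitsiklis, and Zoumpoulis proved that this architecture has the same optimal Neyman-Pearson error exponent as the star, for conditionally i.i.d. observations whose log-likelihood ratio has a finite second moment under the null hypothesis. We give a short proof by direct reduction. Every daisy chain strategy with false alarm probability at most $\alpha$ can be converted into a star strategy on the same sensors, with false alarm probability at most $1-(1-\sqrt{\alpha})^2$ and no larger probability of missed detection. The conversion uses only Markov's inequality and the conditional independence of the two halves. The theorem follows because the star exponent does not depend on the false alarm level.

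## I. INTRODUCTION

We revisit the question of whether a large sensor network detects better when some sensors can adapt their rules to the messages of others. For the two-stage "daisy chain," with conditionally i.i.d. observations and a moment assumption, Kreidl, Tsitsiklis, and Zoumpoulis [1] showed that the Neyman-Pearson error exponent does not improve. The proofs known to us estimate the likelihood ratio of the messages in the network with feedback. We instead remove the feedback from a given strategy, and compare the error probabilities before and after.

### A. Background and Related Literature

The star architecture, in which the sensors communicate only with a fusion center, goes back to Tenney and Sandell [2]. Tsitsiklis [3] showed that, under the assumptions of Section II, its optimal Neyman-Pearson exponent exists and is the same at every false alarm level. This exponent is the benchmark for other architectures. Shalaby and Papamarcou [4] obtained early results on the absence of a gain from feedback, under a restriction on the size of the feedback alphabet.

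The proof in [1] bounds the two stages of the daisy chain separately. For the first stage, a uniform variance bound and Chebyshev's inequality produce a set of typical message vectors, on which a change of measure is performed. For the second stage, Markov's inequality produces a set of "good" first-stage vectors, and the result of [3] is applied conditionally on each of them. The two estimates are then multiplied over the intersection of the two sets.

The shortest alternative that we know is Tay's argument for sequential feedback [5], which also covers networks where each sensor hears all of its predecessors. It takes the star exponent and the variance bound from [3]. It then centers the increments of the log-likelihood ratio at their conditional means, shows that they are uncorrelated, and applies Chebyshev's inequality and a change of measure. For the related problem of adaptive channel discrimination, Hayashi [6] uses a chain rule for Rényi divergences, under an exponential moment condition that the assumptions of [1] do not imply. Bergh, Datta, Salzmann, and Wilde [7] convert adaptive strategies for quantum channels into parallel ones, with a loss in rate that is controlled by allowing the parallel strategy more channel uses.

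### B. Overview

Each value of the first-stage messages selects a test to be run on the second-stage observations. Among the selected tests whose false alarm probability is not too large, we pick one with the smallest probability of missed detection, and we always run that test. The first-stage messages are then needed only at the fusion center, so the network is a star.

Two ideas come from [1]: the set of good message vectors, and the observation that the second stage is a star once the broadcast is fixed. Fixing a favorable value of a random variable is a standard averaging device, and acceptance regions of product form appear in converse proofs for zero-rate testing [8]. The step that appears to be new is the use of one extremal second-stage test for all good vectors. With this step, the comparison of the two architectures needs no likelihood ratios, variance bounds, typical sets, or change of measure, and it holds for every finite number of sensors.

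The only outside result that we use is the one from [3] that defines the star exponent. It involves no feedback, and it is needed even to state the theorem of [1]. For completeness, its standard proof is given in the Appendix.

Section II describes the model, Section III contains the theorem and its proof, and Section IV discusses the reach of the argument.

## II. PROBLEM FORMULATION

We use the model of [1] and most of its notation. Logarithms are natural, and $\log 0=-\infty$.

### A. Probabilistic Assumptions

There are two hypotheses, $H_0$ and $H_1$, and $n$ sensors. Sensor $i$ observes $X_i$, with values in a measurable space $\mathcal X$. Under $H_j$, the observations are i.i.d. with law $\mathcal P_j$, and we write $\mathbf P_j$ and $\mathbf E_j$ for probabilities and expectations. The following assumption is that of [1]. Its only role here is to ensure that the star exponent is well defined.

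**Assumption II.1.** *The laws $\mathcal P_0$ and $\mathcal P_1$ are distinct and mutually absolutely continuous, and $Z=\log\frac{d\mathcal P_0}{d\mathcal P_1}(X_1)$ satisfies $\mathbf E_0[Z^2]<\infty$.*

### B. The Star Architecture

A star strategy consists of measurable sensor rules $\gamma_i:\mathcal X\to\{0,1\}$ and a fusion rule $\gamma_0:\{0,1\}^n\to\{0,1\}$. The messages are $Y_i=\gamma_i(X_i)$, and the decision is $Y_0=\gamma_0(Y_1,\dots,Y_n)$. The probability of false alarm is $\mathbf P_0(Y_0=1)$, and that of missed detection is $\mathbf P_1(Y_0=0)$. For $\alpha\in(0,1)$, let

$$R_n(\alpha)=\inf\ \frac1n\log \mathbf P_1(Y_0=0), \tag{1}$$

where the infimum is over star strategies with $\mathbf P_0(Y_0=1)\le\alpha$.

Under Assumption II.1, there is a number $g_p^*$, called the optimal error exponent of the star, such that

$$\lim_{n\to\infty}R_n(\alpha)=g_p^*\qquad\text{for every }\alpha\in(0,1). \tag{2}$$

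See [3, Theorem 2] or the Appendix. We will not need the value of $g_p^*$.

### C. The Daisy Chain Architecture

Now let $n=2m$. The vector $U=(Y_1,\dots,Y_m)$ of first-stage messages is broadcast to the other sensors, so that

$$
\begin{aligned}
Y_i&=\gamma_i(X_i), && 1\le i\le m,\\
Y_i&=\delta_i(X_i,U), && m<i\le n,\\
Y_0&=\gamma_0(U,Y_{m+1},\dots,Y_n).
\end{aligned}
$$

The rules $\delta_i:\mathcal X\times\{0,1\}^m\to\{0,1\}$ are arbitrary measurable functions. Define $Q_n(\alpha)$ as in (1), with the infimum over daisy chain strategies satisfying $\mathbf P_0(Y_0=1)\le\alpha$. The optimal error exponent of the daisy chain is

$$g_d^*(\alpha)=\liminf_{n\to\infty}Q_n(\alpha),$$

where $n$ runs over the even integers.

## III. NO GAIN FROM FEEDBACK

Part (b) below is the main theorem of [1]. Part (a) is the reduction from which it follows, and does not require Assumption II.1.

**Theorem III.1.** *Let $\alpha\in(0,1)$ and $\alpha'=1-(1-\sqrt\alpha)^2$.*

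*(a) For every even $n$,*

$$R_n(\alpha')\le Q_n(\alpha)\le R_n(\alpha). \tag{3}$$

*(b) Under Assumption II.1, $g_d^*(\alpha)=g_p^*$.*

*Proof:* The second inequality in (3) holds because the sensors may disregard $U$. For the first, fix a daisy chain strategy with $\mathbf P_0(Y_0=1)\le\alpha$. For each $u\in\{0,1\}^m$, define the event

$$A_u=\big\{\gamma_0\big(u,\delta_{m+1}(X_{m+1},u),\dots,\delta_n(X_n,u)\big)=0\big\}.$$

It depends only on $X_{m+1},\dots,X_n$, so it is independent of $U$ under each hypothesis. Hence

$$\mathbf P_j(Y_0=0)=\sum_u\mathbf P_j(U=u)\,\mathbf P_j(A_u),\qquad j=0,1. \tag{4}$$

Let $G=\{u:\mathbf P_0(A_u)\ge1-\sqrt\alpha\}$. By (4),

$$\alpha\ \ge\ \sum_u\mathbf P_0(U=u)\big(1-\mathbf P_0(A_u)\big)\ \ge\ \sqrt\alpha\;\mathbf P_0(U\notin G),$$

so $\mathbf P_0(U\in G)\ge1-\sqrt\alpha>0$. The finite set $G$ is therefore nonempty. Choose $v\in G$ with the smallest value of $\mathbf P_1(A_v)$.

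Consider the star strategy in which sensor $i\le m$ uses $\gamma_i$, sensor $i>m$ uses $\delta_i(\cdot,v)$, and the fusion center declares $H_0$ exactly when $U\in G$ and $A_v$ occurs. Both conditions can be checked from the messages that it receives. Under $H_0$, this strategy declares $H_0$ with probability

$$\mathbf P_0(U\in G)\,\mathbf P_0(A_v)\ \ge\ (1-\sqrt\alpha)^2=1-\alpha'.$$

By the choice of $v$ and by (4), its probability of missed detection is

$$\mathbf P_1(U\in G)\,\mathbf P_1(A_v)\ \le\ \sum_{u\in G}\mathbf P_1(U=u)\,\mathbf P_1(A_u)\ \le\ \mathbf P_1(Y_0=0).$$

Taking the infimum over daisy chain strategies proves (a).

Since $\alpha'\in(0,1)$, both ends of (3) converge to $g_p^*$ by (2). This proves (b). ∎

## IV. DISCUSSION, EXTENSIONS, AND OPEN PROBLEMS

Inequality (3) explains why the broadcast does not change the exponent. At any network size, it is worth no more than a relaxation of the false alarm level from $\alpha$ to $\alpha'$, and the star exponent is insensitive to such a relaxation. The new acceptance region $\{U\in G\}\cap A_v$ need not lie inside the old one. We compare only their probabilities, and the number of possible broadcasts never enters.

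The proof of (3) used two properties of the model: $U$ takes finitely many values, and the two groups of observations are independent of each other under each hypothesis. The inequality therefore holds, with the same proof, for any finite message alphabets and any sizes of the two stages. It also holds when the observations within a stage are dependent or not identically distributed. In any such model for which the star satisfies (2), $Q_n(\alpha)$ converges to the star exponent. In particular, under the assumptions of Section II, the theorem holds however the sensors are divided between the stages.

The argument can also be iterated. Suppose that there are $k$ stages, each of which hears the messages of all earlier ones, and define

$$a_1(\alpha)=1-\alpha,\qquad a_k(\alpha)=(1-\sqrt\alpha)\,a_{k-1}(\sqrt\alpha).$$

Every $k$-stage strategy with false alarm probability at most $\alpha$ can be replaced by a star strategy with false alarm probability at most $1-a_k(\alpha)$ and no larger probability of missed detection. To see this, apply the construction of Section III to the first stage. Then $A_v$ is the acceptance event of a $(k-1)$-stage strategy on the remaining sensors, with false alarm probability at most $\sqrt\alpha$, and we replace that strategy by induction. Since $a_k(\alpha)\in(0,1)$, the optimal exponent under the assumptions of Section II is $g_p^*$ for every fixed $k$.

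The constants $a_k(\alpha)$ tend to zero as $k$ grows. The reduction therefore does not recover the result of [5] for fully sequential feedback, nor does it address the Bayesian formulation treated there. We leave open whether a reduction of this kind can be made uniform in the number of stages, and what the smallest possible $\alpha'$ in (3) is.

## APPENDIX: THE EXPONENT OF THE STAR

We recall the proof of (2). The result and the moment bound (5) are from [3], and the rest is the usual proof of Stein's lemma.

Fix a sensor rule $\gamma$ and a message value $y$ for which $B=\{\gamma(X_1)=y\}$ has positive probability. Put $p=\mathbf P_0(B)$, $q=\mathbf P_1(B)$, and $\ell_\gamma(y)=\log(p/q)$. Suppose that $p\ge q$. Since $q/p=\mathbf E_0[e^{-Z}\mid B]$, Jensen's inequality gives $0\le\ell_\gamma(y)\le\mathbf E_0[Z\mid B]$, and hence $\ell_\gamma(y)^2\le\mathbf E_0[Z^2\mid B]$. If instead $p<q$, then $\ell_\gamma(y)^2\le q/p$, because $\log t\le\sqrt t$ for $t\ge1$. Multiplying by $p$ and summing over $y$, we obtain

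$$\mathbf E_0\big[\ell_\gamma(\gamma(X_1))^2\big]\le c,\qquad\text{where } c=\mathbf E_0[Z^2]+1. \tag{5}$$

Let $D(\gamma)=\mathbf E_0[\ell_\gamma(\gamma(X_1))]$ and $D^*=\sup_\gamma D(\gamma)$. By (5), $D^*$ is finite.

For any star strategy, the log-likelihood ratio of the messages is $L=\sum_i\ell_{\gamma_i}(Y_i)$. Under $H_0$, it has mean $\mu=\sum_iD(\gamma_i)\le nD^*$ and variance at most $cn$. By Chebyshev's inequality, the event $T=\{|L-\mu|\le n^{2/3}\}$ satisfies $\mathbf P_0(T)\ge1-cn^{-1/3}$. If the false alarm probability is at most $\alpha$, then

$$\mathbf P_1(Y_0=0)\ \ge\ \mathbf E_0\big[e^{-L}\mathbf 1_{\{Y_0=0\}\cap T}\big]\ \ge\ e^{-nD^*-n^{2/3}}\big(1-\alpha-cn^{-1/3}\big).$$

Thus $\liminf_n R_n(\alpha)\ge-D^*$.

Conversely, let all sensors use the same rule $\gamma$, and declare $H_0$ exactly on $T$. The false alarm probability is at most $\alpha$ for large $n$, and

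$$\mathbf P_1(T)=\mathbf E_0[e^{-L}\mathbf 1_T]\le e^{-nD(\gamma)+n^{2/3}}.$$

Since $\gamma$ is arbitrary, $\limsup_nR_n(\alpha)\le-D^*$. This proves (2), with $g_p^*=-D^*$. ∎
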